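# A short convergence proof for the Newton method in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Graña Drummond, Raupp and Svaiter for the Newton method with Armijo steplengths in vector optimization. The order is induced by a closed convex pointed cone with nonempty interior. The objective is twice continuously differentiable and strongly convex with respect to that cone, and the starting point lies in a compact level set. Then the method either stops at an efficient point, or eventually takes full steps and converges superlinearly to one. The rate is q-quadratic if the second derivative is Lipschitz continuous. Convergence, efficiency of the limit and both rates follow from one error bound, once short steps are known to pass the Armijo test. The proof uses no multipliers, no stationarity theory and no continuity of the Newton direction.

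**Keywords:** vector optimization; efficient points; strong convexity with respect to cones; Newton method; error bound

## 1 Introduction

A closed convex pointed cone $K\subset\mathbb{R}^m$ orders $\mathbb{R}^m$ by the rule that $u\preceq v$ when $v-u\in K$. Vector optimization looks for the points at which a mapping takes a minimal value in this order, called *efficient* points. The choice $K=\mathbb{R}^m_+$ gives multicriteria optimization.

Descent methods approach such points through iterates whose values decrease in the order, with no weights fixed beforehand. Fliege and Svaiter [6] gave a steepest descent method for the multicriteria case, and Graña Drummond and Svaiter [8] carried it over to general cones. The Newton method took the same path, from Fliege, Graña Drummond and Svaiter [5] to Graña Drummond, Raupp and Svaiter [7].

The main result of [7] concerns a strongly $K$-convex $\mathcal C^2$ objective and a starting point in a compact level set. It asserts convergence to an efficient point, eventual full steps and a superlinear rate, which is quadratic when the second derivative is Lipschitz. The proof obtains multipliers from Danskin's theorem, and shows that the Newton direction and the optimal value of its subproblem are continuous. It then deduces that accumulation points are stationary, that they are efficient, and that there is only one. The rates come from comparing consecutive steps and summing a geometric series.

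Other analyses are available for the multicriteria case. Wang, Hu, Yu, Li and Yang [11] obtain quadratic convergence criteria through majorizing functions. The work closest to ours, and the shortest earlier analysis we know, is that of Chen, Jiang, Tang and Yang [3], which also allows nonsmooth convex terms. They first establish convergence by way of stationarity. They then take multipliers from Sion's minimax theorem and evaluate at the limit a three-point inequality with double-integral remainders. A further expansion of those remainders gives the quadratic rate.

In this work we prove the result of [7], under the same hypotheses, from two lemmas.

- Every trial step shorter than a fixed length passes the Armijo test (Lemma 3.1). Since the steps taken tend to zero, backtracking eventually stops.
- Every point whose value is at least as good as that of $x+s$, where $s$ is the Newton direction at $x$, lies within $o(\|s\|)$ of $x+s$ (Lemma 3.2). Otherwise, moving toward that point would improve the solution of the Newton subproblem.

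The second lemma does not presuppose convergence. It therefore gives convergence and efficiency along with the rates, and the separate global analysis of [3, 7] is not needed. Beyond the bipolar theorem for cones, we use only Taylor's formula and textbook properties of strongly convex functions.

Several ingredients come from earlier work. The fact that the limit is at least as good as every iterate is used for Newton rates in [3], and for linear rates of first-order methods in [4, 10]. The gradient at the new iterate is estimated by a Taylor remainder, with the help of multipliers, in [7] and in [12]. For the unit steplength, the calculation in Lemma 3.1 appears in [3, 7]. Examining the last rejected trial step is a classical device (see [2, Section 1.2]). Our contribution is the multiplier-free bound of Lemma 3.2 and the derivation of the whole theorem from these two lemmas.

## 2 Notation and auxiliary results

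We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Let $K\subset\mathbb{R}^m$ be a closed convex pointed cone with nonempty interior, and let $K^*=\{w\mid\langle w,v\rangle\ge0\ \ \forall v\in K\}$. Fix a *subbase* of $K^*$, that is, a compact set $C\subset K^*\setminus\{0\}$ whose convex hull generates $K^*$. Since $K=K^{**}$ [9, Theorem 14.1],

$$u\preceq v\iff\langle w,u\rangle\le\langle w,v\rangle\quad\forall w\in C.\tag{1}$$

Let $U\subset\mathbb{R}^n$ be open and convex, and let $F:U\to\mathbb{R}^m$. A point $\bar x\in U$ is *efficient* if $z\in U$ and $F(z)\preceq F(\bar x)$ imply $F(z)=F(\bar x)$. A *level set* of $F$ is a set $\{x\in U\mid F(x)\preceq v\}$ with $v\in\mathbb{R}^m$.

Throughout, $F$ is twice continuously differentiable and *strongly $K$-convex*: for some $\hat u\in\operatorname{int}(K)$,

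$$F(\alpha x+(1-\alpha)y)\preceq\alpha F(x)+(1-\alpha)F(y)-\tfrac12\alpha(1-\alpha)\|x-y\|^2\hat u$$

for all $x,y\in U$ and $\alpha\in(0,1)$. Put

$$\Psi_w(x):=\langle w,F(x)\rangle,\qquad\rho:=\min_{w\in C}\langle w,\hat u\rangle .$$

A nonzero element of $K^*$ is positive on $\operatorname{int}(K)$, so $\rho>0$. By (1), each $\Psi_w$ with $w\in C$ is $\rho$-strongly convex.

We use two standard facts (see, e.g., [1, Chapter 5]). First, a $\rho$-strongly convex $\mathcal C^2$ function $g$ on $U$ satisfies

$$\nabla^2g(y)\ge\rho I,\qquad g(z)\ge g(y)+\nabla g(y)^T(z-y)+\frac\rho2\|z-y\|^2\qquad(y,z\in U).\tag{2}$$

Second, a $\rho$-strongly convex function $g:\mathbb{R}^n\to\mathbb{R}$, smooth or not, has a unique minimizer $s$, and

$$g(u)\ge g(s)+\frac\rho2\|u-s\|^2\qquad(u\in\mathbb{R}^n).\tag{3}$$

The quadratic model of the variation of $\Psi_w$ at $x\in U$ is

$$\psi_w(x,s):=\nabla\Psi_w(x)^Ts+\tfrac12s^T\nabla^2\Psi_w(x)s .$$

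To measure its accuracy near a nonempty compact set $\Gamma\subset U$, define the nondecreasing function

$$\omega(r):=\sup\left\{\|\nabla^2\Psi_w(y)-\nabla^2\Psi_w(x)\|\ \middle|\ w\in C,\ x\in\Gamma,\ y\in U,\ \|y-x\|\le r\right\}.$$

It may be infinite for large $r$. However, $\omega(r)\to\omega(0)=0$ as $r\downarrow0$, because $(w,y)\mapsto\nabla^2\Psi_w(y)$ is uniformly continuous on the product of $C$ with a compact neighborhood of $\Gamma$ in $U$.

For $w\in C$, $x\in\Gamma$ and $x+u\in U$, Taylor's formula gives

$$\|\nabla\Psi_w(x+u)-\nabla_s\psi_w(x,u)\|\le\omega(\|u\|)\,\|u\|,\tag{4}$$

$$\Psi_w(x+u)-\Psi_w(x)\le\psi_w(x,u)+\tfrac12\,\omega(\|u\|)\,\|u\|^2.\tag{5}$$

Indeed, the remainder $\Psi_w(x+\cdot)-\Psi_w(x)-\psi_w(x,\cdot)$ and its gradient vanish at $0$, and its Hessian has norm at most $\omega(\|u\|)$ on the segment $[0,u]$.

## 3 The Newton direction and its properties

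For $x\in U$, the *Newton direction* of [7] and the corresponding optimal value are

$$s(x):=\arg\min_{s\in\mathbb{R}^n}\max_{w\in C}\psi_w(x,s),\qquad\theta(x):=\min_{s\in\mathbb{R}^n}\max_{w\in C}\psi_w(x,s).$$

By (2), each $\psi_w(x,\cdot)$ is $\rho$-strongly convex. Hence so is their maximum, which is finite and vanishes at $s=0$. Thus $s(x)$ is well defined, and (3) with $u=0$ gives

$$\frac\rho2\|s(x)\|^2\le-\theta(x).\tag{6}$$

Fix $\sigma\in(0,1)$. A steplength $t\in(0,1]$ *passes the Armijo test* at $x$ if

$$x+ts(x)\in U\quad\text{and}\quad\Psi_w(x+ts(x))\le\Psi_w(x)+\sigma t\theta(x)\quad\forall w\in C.\tag{7}$$

In the next two lemmas, $\Gamma$ is any nonempty compact subset of $U$ and $\omega$ is its modulus. The first says that short steps are always accepted.

**Lemma 3.1.** *There is $\delta>0$ such that (7) holds whenever $x\in\Gamma$, $t\in(0,1]$ and $t\|s(x)\|\le\delta$.*

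*Proof.* Choose $\delta>0$ so that $\omega(\delta)\le(1-\sigma)\rho$ and all points within distance $\delta$ of $\Gamma$ belong to $U$. Write $s=s(x)$ and take $w\in C$. Since $\psi_w(x,\cdot)$ is convex and vanishes at $0$, we have $\psi_w(x,ts)\le t\psi_w(x,s)\le t\theta(x)$. Using (5), and then $t^2\le t$ and (6),

$$\Psi_w(x+ts)-\Psi_w(x)\le t\theta(x)+(1-\sigma)t^2\frac\rho2\|s\|^2\le t\theta(x)-(1-\sigma)t\theta(x)=\sigma t\theta(x).\qquad\square$$

The second lemma locates all the points that are at least as good as the result of a full step.

**Lemma 3.2.** *Let $x\in\Gamma$ and $s=s(x)$, and suppose that $y:=x+s\in U$. Then every $z\in U$ with $F(z)\preceq F(y)$ satisfies*

$$\|z-y\|\le\frac2\rho\,\omega(\|s\|)\,\|s\|.$$

*Proof.* Put $d=z-y$ and $\eta=\omega(\|s\|)\|s\|$, and suppose that $\frac\rho2\|d\|>\eta$. For all $w\in C$ we have $\Psi_w(z)\le\Psi_w(y)$, so (2) gives

$$\nabla\Psi_w(y)^Td\le-\frac\rho2\|d\|^2.\tag{8}$$

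By (4), it follows that

$$\nabla_s\psi_w(x,s)^Td\le-\frac\rho2\|d\|^2+\eta\|d\|=:-c<0 .$$

Let $M=\max_{w\in C}\frac12d^T\nabla^2\Psi_w(x)d$. Since $\psi_w(x,\cdot)$ is quadratic and $\psi_w(x,s)\le\theta(x)$,

$$\max_{w\in C}\psi_w(x,s+td)\le\theta(x)-ct+Mt^2\qquad\forall t>0.$$

For small $t>0$ the right-hand side is less than $\theta(x)$, which contradicts the definition of $\theta(x)$. $\square$

## 4 Newton method for vector optimization

We now recall the algorithm of [7] and prove that it converges.

**Newton algorithm.** Given $x^0\in U$, for $k=0,1,2,\dots$:

1. Compute $s^k=s(x^k)$. If $s^k=0$, stop.
2. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ that passes the Armijo test at $x^k$.
3. Set $x^{k+1}=x^k+t_ks^k$.

Lemma 3.1 with $\Gamma=\{x^k\}$ shows that $t_k$ exists. If the algorithm stops at $x^k$, Lemma 3.2 with the same $\Gamma$ shows that $F(z)\preceq F(x^k)$ forces $z=x^k$, so $x^k$ is efficient. As in [7], we assume from here on that the sequence $\{x^k\}$ is infinite.

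**Theorem 4.1.** *Suppose that $x^0$ lies in a compact level set $\Gamma$ of $F$, with modulus $\omega$. Then $\{x^k\}$ converges to an efficient point $\bar x\in U$. Moreover, $s^k\to0$, and for all large $k$,*

$$t_k=1\qquad\text{and}\qquad\|x^{k+1}-\bar x\|\le\frac2\rho\,\omega(\|s^k\|)\,\|s^k\|.\tag{9}$$

*Proof.* By (7), (6) and $t_k\ge t_k^2$,

$$\Psi_w(x^k)-\Psi_w(x^{k+1})\ge\frac{\sigma\rho}2\|t_ks^k\|^2\qquad\forall w\in C.\tag{10}$$

Thus $F(x^{k+1})\preceq F(x^k)$, so the iterates stay in $\Gamma$ and have an accumulation point $\bar x\in\Gamma$. For each $w\in C$, the monotone sequence $\{\Psi_w(x^k)\}$ then decreases to $\Psi_w(\bar x)$. Hence $F(\bar x)\preceq F(x^k)$ for all $k$, and (10) gives $t_ks^k\to0$.

If $t_k<1$, then $2t_k$ failed the Armijo test, so $2t_k\|s^k\|>\delta$ by Lemma 3.1. As $t_ks^k\to0$, this happens only finitely often. Therefore $t_k=1$ for large $k$, and $s^k\to0$.

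Now take any $z\in U$ with $F(z)\preceq F(\bar x)$. For large $k$ we have $F(z)\preceq F(x^{k+1})=F(x^k+s^k)$, and Lemma 3.2 yields

$$\|x^{k+1}-z\|\le\frac2\rho\,\omega(\|s^k\|)\,\|s^k\|\longrightarrow0 .$$

The choice $z=\bar x$ proves (9) and $x^k\to\bar x$. Since a sequence has only one limit, every such $z$ equals $\bar x$. So $\bar x$ is efficient. $\square$

## 5 Convergence rate

It remains to replace $\|s^k\|$ in (9) by the error at $x^k$. The following statement comprises Theorems 6.2 and 6.3 of [7].

**Theorem 5.1.** *Let $F$ be twice continuously differentiable and strongly $K$-convex on $U$, and suppose that $x^0$ lies in a compact level set of $F$. Then $t_k=1$ for all large $k$, and $\{x^k\}$ converges q-superlinearly to an efficient point $\bar x$. If $D^2F$ is also Lipschitz continuous on $U$, the convergence is q-quadratic.*

*Proof.* Let $\bar x$ be given by Theorem 4.1 and put $e_k=\|x^k-\bar x\|$. For large $k$, (9) holds and $\frac2\rho\omega(\|s^k\|)\le\frac12$, so

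$$\|s^k\|=\|x^{k+1}-x^k\|\le e_k+e_{k+1}\le e_k+\tfrac12\|s^k\|.$$

Thus $0<\|s^k\|\le2e_k$, and (9) gives

$$e_{k+1}\le\frac4\rho\,\omega(2e_k)\,e_k .$$

Since $\omega(2e_k)\to0$, the convergence is q-superlinear.

If $D^2F$ is Lipschitz, then, as $C$ is bounded, the Hessians $\nabla^2\Psi_w$ with $w\in C$ have a common Lipschitz constant $L$. So $\omega(r)\le Lr$, and $e_{k+1}\le(8L/\rho)\,e_k^2$ for large $k$. $\square$

**Remark 5.2.** The theorems of [7] state no constants, but their proof gives the classical asymptotic constant $L/(2\rho)$. Our argument recovers it as well. In the Lipschitz case, the right-hand side of (4) may be replaced by $\frac L2\|u\|^2$. Suppose that $t_k=1$, and take $y=x^{k+1}$ and $d=s^{k+1}$. By (2) and (6),

$$\nabla\Psi_w(y)^Td\le\theta(y)-\tfrac12d^T\nabla^2\Psi_w(y)d\le-\rho\|d\|^2\qquad\forall w\in C.$$

This is (8) with $\rho$ in place of $\rho/2$. The rest of the proof of Lemma 3.2, with $\eta=\frac L2\|s^k\|^2$, then gives $\|s^{k+1}\|\le\frac L{2\rho}\|s^k\|^2$. For large $k$ we also have $\big|\|s^k\|-e_k\big|\le e_{k+1}=o(e_k)$, so $\limsup_k e_{k+1}/e_k^2\le L/(2\rho)$.
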